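# THE DIMENSIONS RATIONALITY BUYS

Claude

*Autonomous unpublished manuscript*

**A regret staircase for honest forecasts in smooth self-negating worlds**

## ABSTRACT

A single forecast that lowers its own outcome can be learned at logarithmic regret, however steep the smooth response of a rational world. We determine what becomes of this guarantee when $d$ forecasts are published together and each may lower every outcome. Fix the dimension and let the noise be Gaussian. Suppose the mean response has Hölder smoothness $\beta>1$ and Jacobian norm at most $L$, where $L$ is not an integer. Minimax regret is then governed by the integer
$$k=d-\big\lceil d/\lceil L\rceil\big\rceil .$$
It is polylogarithmic when $k\le1$. When $k\ge2$ and the Hölder radius is large enough, it is $T^{(k-1)/(k-1+2\beta)}$ up to a factor $\log^2T$. The exponent is thus a step function of responsiveness that can jump only at integers. With three forecasts, polynomial regret begins above $L=2$. With four or more, it begins above $L=1$. The lower bound holds in worlds that minimise a convex cost with decreasing differences, and one learner attains the upper bound without knowing $L$. Reversing the sign of the feedback removes the staircase: if each forecast weakly raises every outcome, regret is $T^{o(1)}$ in every fixed dimension, even for discontinuous responses.

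## 1 INTRODUCTION

Forecasts are rarely published one at a time. A warning of congestion in one district also keeps drivers out of the next. In performative prediction (Perdomo et al., 2020), an honest forecaster must therefore find a whole vector of forecasts that comes true once the world has reacted to it.

Anonymous (2027) gives an attractive account of the scalar case. A world that minimises a cost with decreasing differences has a monotone response. The forecast error then points towards the honest forecast, and regret is logarithmic at any responsiveness. That paper also treats vectors, but assumes a response that is monotone in the inner-product sense. Its Remark G.3 leaves open what rationality implies for the vector form of its main, multiplicative model.

For vectors, decreasing differences give monotonicity in the coordinatewise order, which is a different property. We ask what this property is worth to a learner.

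For smooth worlds the answer is a number of dimensions (Section 3). Rationality forces the residual to be steep in $\lceil d/\lceil L\rceil\rceil$ directions and lets it be flat in the remaining $k$. A learner can avoid any polynomial cost for the steep directions, without knowing where they are (Section 4). A rational world can use the flat ones to conceal a general fixed-point problem (Section 5). Self-fulfilling worlds, which look harder in one dimension because they can have many equilibria, allow subpolynomial regret in every fixed dimension (Section 6).

In short: *in a smooth self-negating world of non-integer responsiveness $L$, rationality removes $\lceil d/\lceil L\rceil\rceil$ dimensions from the search for an honest forecast.*

**What is borrowed and what is added.** Three ingredients are classical:

- the partition of a nonnegative matrix into blocks of small norm (Lovász, 1966; Berman et al., 1988);
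- fixed-point search by bisection, with lower bounds from hidden paths (Hirsch et al., 1989; Chen & Teng, 2007; Chen & Deng, 2008);
- the embedding of arbitrary dynamics in a competitive system (Smale, 1976).

To our knowledge, the staircase (Theorem 3.1), the regret bound in terms of flat directions (Theorem 4.1) and the subpolynomial bound for self-fulfilling worlds (Theorem 6.1) are new. Appendices A–D prove the results of Sections 3–6 in order.

## 2 A RATIONAL WORLD WITH MANY FORECASTS

Let $\mathcal P=[0,1]^d$. A *world* is a map $m:\mathcal P\to\mathcal P$. In round $t\le T$ the learner chooses $p_t\in\mathcal P$, using past outcomes and private randomness, and sees
$$y_t=m(p_t)+\eta_t,\qquad \eta_t\ \text{i.i.d. } N(0,\sigma^2I),\quad\sigma>0. \tag{2.1}$$
The *residual* is $r(p)=p-m(p)$, and $p$ is *honest* if $r(p)=0$. The excess squared loss over an honest forecast is
$$\mathrm{Regret}_T=\sum_{t\le T}\mathbb E|r(p_t)|^2 .$$
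For a class $\mathcal M$ of worlds, $R_T(\mathcal M)$ is the infimum over learners of the worst regret in $\mathcal M$. The learner knows $d$, $\sigma$ and $T\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its operator norm. Vectors are ordered coordinatewise.

**Rationality.** The world chooses intensities $\lambda$ in a box of nonnegative vectors to minimise a cost $C_W(\lambda;p)$. Suppose the cost is continuous, strictly convex and submodular in $\lambda$, with decreasing differences in $(\lambda,p)$. Then the minimiser $\lambda^*(p)$ is nondecreasing (Topkis, 1978). Conversely, any bounded nondecreasing $g\ge0$ is the best response under the cost $|\lambda-g(p)|^2$, which has all these properties. The multiplicative model is
$$m_i(p)=\mu_i-\lambda_i^*(p)\,p_i . \tag{2.2}$$
This map is nonincreasing. We call every nonincreasing world *self-negating*. Every nondecreasing world, such as (2.2) with a plus sign, is *self-fulfilling*.

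**Smoothness and responsiveness.** Fix $\beta>1$ and $B\ge1$, and put $\ell=\lceil\beta\rceil-1$. The class $\mathcal H$ consists of the worlds whose partial derivatives of order at most $\ell$ are bounded by $B$, and whose partial derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $B$. It is convex, and compact in the uniform norm. The self-negating worlds of *responsiveness* at most $L$ are
$$\mathcal N_L=\{m\in\mathcal H:\ m\text{ is nonincreasing and }\|Dm(p)\|\le L\text{ on }\mathcal P\}.$$
Honest forecasts exist in $\mathcal H$ by Brouwer's theorem, and in self-fulfilling worlds by Tarski's.

Unless stated otherwise, constants $c,C>0$ may depend on all fixed parameters, including $d,\sigma,\beta,B,L$, but not on $T$ or the world. We write
$$e(k)=\frac{k-1}{k-1+2\beta}.$$

*How does regret depend on responsiveness?*

## 3 RESPONSIVENESS COMES IN STEPS

**Theorem 3.1 (The staircase; Appendix A).** *Let $\beta>1$, let $L>0$ be a non-integer, and put $k=d-\lceil d/\lceil L\rceil\rceil$.*

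*(i) If $k\le1$, then $R_T(\mathcal N_L)\le C\log^4T$.*

*(ii) If $k\ge2$ and $B\ge B_0(d,\beta,L)$, then*
$$c\,T^{e(k)}\ \le\ R_T(\mathcal N_L)\ \le\ C\,T^{e(k)}\log^2T .$$

*The lower bound holds already for rational worlds of the form (2.2). The upper bounds hold for every $B$, with one learner that knows $\beta$ and $B$ but not $L$.*

For non-integer $L$ and large $B$, regret is therefore polylogarithmic in exactly three cases: $L<1$; $d\le2$; or $d=3$ with $L<2$.

Table 1: The exponent of $T$ for $\beta=2$ and large $B$. Zero means polylogarithmic. The last column drops the sign restriction (Section 5).

| $d$ | $L<1$ | $1<L<2$ | $2<L<3$ | $3<L<4$ | $L>d-1$ | any signs, $L>1$ |
|---|---|---|---|---|---|---|
| 2 | 0 | 0 | 0 | 0 | 0 | 1/5 |
| 3 | 0 | 0 | 1/5 | 1/5 | 1/5 | 1/3 |
| 4 | 0 | 1/5 | 1/5 | 1/3 | 1/3 | 3/7 |
| 12 | 0 | 5/9 | 7/11 | 2/3 | 5/7 | 11/15 |

In a self-negating world $Dr=I+A$, where $A$ has nonnegative entries. The integers enter through the question of how singular such a matrix can be.

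**Lemma 3.2 (Steep and flat directions; Appendix A).** *Let $q$ be a positive integer.*

*(i) If $A$ has nonnegative entries and $\|A\|\le L<q$, there is a set $S$ of at least $d/q$ coordinates such that $\langle v,(I+A)v\rangle\ge(1-L/q)|v|^2$ for all $v$ supported on $S$.*

*(ii) If $q\ge2$ and $L>q-1$, there is a symmetric positive semidefinite $J$ such that $J-I$ has positive entries, $\|J-I\|<L$, and $\dim\ker J=d-\lceil d/q\rceil$.*

Part (ii) describes groups of $q$ markets in which each forecast lowers the other $q-1$ outcomes one for one. The residual then responds to the total of the group's forecasts and ignores how that total is divided. Such a group needs responsiveness $q-1$. Part (i) says that no other arrangement produces more flat directions.

*Can a learner exploit steep directions that it does not know?*

## 4 ONLY THE FLAT DIRECTIONS MUST BE SEARCHED

A world has *at most $k$ flat directions, with margin $\gamma>0$,* if at each $p\in\mathcal P$ there is a subspace of dimension $d-k$ on which $|Dr(p)v|\ge\gamma|v|$. The subspace may vary with $p$, and no signs are prescribed.

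**Theorem 4.1 (Regret from flat directions; Appendix B).** *There is a learner, depending only on $(d,\sigma,\beta,B,T)$, with the following guarantee. In every world in $\mathcal H$ with at most $k$ flat directions and margin $\gamma$,*
$$\mathrm{Regret}_T\le\begin{cases}C\log^4T,&k\le1,\\ C\,T^{e(k)}\log^2T,&k\ge2,\end{cases}$$
*where $C$ may also depend on $\gamma$.*

The learner keeps a box of nonzero topological degree and cuts it at random. To choose a half, it tests only the *candidates* on the cut, meaning the forecasts that are honest in some world still consistent with the data.

At a candidate, the residual is no larger than the learner's uncertainty. Reducing that uncertainty by a constant factor therefore costs $O(\log T)$, whatever its size. This is the form that self-certification takes when the error no longer points to the answer. Nearly honest forecasts lie close to a $k$-dimensional set, and a random cut sees $k-1$ of those dimensions.

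*Can a rational world make this search necessary?*

## 5 THE FLAT DIRECTIONS CAN HIDE THE HONEST FORECAST

**Theorem 5.1 (Hiding in a kernel; Appendix C).** *Let $J$ be symmetric positive semidefinite, with $\|J-I\|<L$ and $k=\dim\ker J\ge2$. Let $B\ge B_0(J,\beta,L)$. For every $T$ there is a finite family of worlds in $\mathcal H$, each with $\|Dm\|\le L$, on which every learner has average regret at least $c\,T^{e(k)}$. If $J-I$ has positive entries, these worlds are rational and have the form (2.2).*

The construction adds a small vector field along $\ker J$. The field can vanish only at the loose end of a hidden network of wires. A learner cannot notice the removal of a typical wire. Once that wire is removed, however, either of two terminals could have been the loose end.

Taking $J=0$ here and $k=d$ in Theorem 4.1 gives the benchmark without sign restrictions: for $d\ge2$, $L>1$ and large $B$, the exponent is $e(d)$. This is the sense in which rationality removes $\lceil d/\lceil L\rceil\rceil$ dimensions.

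*Does the same obstruction arise when forecasts raise their outcomes?*

## 6 WHEN FORECASTS FULFIL THEMSELVES

With exact evaluations, a fixed point of a nondecreasing map on a grid can be found in polylogarithmically many queries in fixed dimension (Dang et al., 2011; Etessami et al., 2020). This does not directly give small regret. The search may need one coordinate of the residual to accuracy $\varepsilon$ at a forecast where another coordinate is of order one. That single query costs about $\varepsilon^{-2}$, and balancing it against $T\varepsilon^2$ gives $\sqrt T$.

**Theorem 6.1 (Self-fulfilling worlds; Appendix D).** *Let $Q\ge2$. Suppose that for each $n\le4T^3$, a deterministic algorithm finds and queries a fixed point of any nondecreasing self-map of $\{0,\dots,n\}^d$ within $Q$ queries. Then one learner satisfies, in every self-fulfilling world, continuous or not,*
$$\mathrm{Regret}_T\le C_0\,d\,(1+\sigma^2)\ln(2dT)\;Q\,\exp\!\big(2\sqrt{\ln T\,\ln Q}\big),$$
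*where $C_0$ is absolute. In particular, for fixed $d$ and $\sigma$,*
$$\mathrm{Regret}_T\le\exp\!\big(O(\sqrt{\log T\log\log T})\big)=T^{o(1)} .$$

The learner answers each query by publishing a stand-in forecast whose residual is small in every coordinate. The stand-ins are chosen so that their clipped residuals define another self-fulfilling world. The construction can then be repeated at a finer scale.

## 7 RELATED WORK AND LIMITS

**Performative prediction.** Perdomo et al. (2020) and Mendler-Dünner et al. (2020) treat weak feedback, which here means $L<1$. Anagnostides et al. (2026) prove PPAD-hardness and exponential query bounds just above that threshold, for unrestricted responses. Theorem 3.1 gives the statistical exponent beyond it for smooth self-negating responses. Farina & Perdomo (2026a,b) learn stable *mixtures* without restricting the response. Such a mixture need not contain a nearly honest forecast. Jagadeesan et al. (2022) bound regret against the performative optimum under Lipschitz assumptions. Logarithmic cost in stochastic approximation goes back to Lai & Robbins (1979).

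**Fixed points.** The noiseless query complexity of Brouwer's problem on a grid of side $n$ is of order $n^{d-1}$ (Chen & Deng, 2008), also for randomised algorithms (Chen & Teng, 2007). Our lower bound must allow a learner to spread weak observations over many more points, so we prove it directly. It uses random waypoints as in Valiant (1982), and a switching argument like those for inverting a permutation (Ambainis, 2002).

Hollender et al. (2023) study noiseless root finding under coordinatewise monotonicity, and show that one such condition suffices for a polylogarithmic algorithm in the plane. Appendix D keeps fixed points ordered across calls as in Fearnley et al. (2022). The query complexity of Tarski's problem has recently been improved (Chen et al., 2026), and any deterministic bound can serve as $Q$.

**Bandits.** Appendix B counts nearly honest cells in the manner of zooming (Kleinberg et al., 2008). It counts tests within a cell by the determinant argument for barycentric spanners (Awerbuch & Kleinberg, 2008).

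**Limits.**

- At an integer $L$ we only place the exponent between the two adjacent steps.
- Theorem 3.1 is for fixed $d$ and $\beta>1$. Its constants may grow quickly with $d$ and as $L$ approaches an integer, and we do not claim that its logarithms are sharp.
- The learner of Theorem 4.1 searches a function class, and we give no running-time bound.
- We do not know whether Theorem 6.1 can be made polylogarithmic.
- All results concern an honest learner. A learner with a stake is not treated.

## REFERENCES

A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.

I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

Anonymous. The strategic cost of rationality. Submission to ICLR, 2027.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

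K. Berman, H. Halpern, V. Kaftal, and G. Weiss. Matrix norm inequalities and the relative Dixmier property. *Integral Equations Operator Theory*, 1988.

X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM*, 2008.

X. Chen, R. Gao, Y. Li, A. Rubinstein, and M. Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055, 2026.

X. Chen and S.-H. Teng. Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088, 2007.

C. Dang, Q. Qi, and Y. Ye. Computational models and complexities of Tarski's fixed points. Technical report, Stanford University, 2011.

K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. *ITCS*, 2020.

G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026a.

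G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026b.

J. Fearnley, D. Pálvölgyi, and R. Savani. A faster algorithm for finding Tarski fixed points. *ACM Trans. Algorithms*, 2022.

M. D. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

A. Hollender, C. Lawrence, and E. Segal-Halevi. Computing approximate roots of monotone functions. arXiv:2310.07333, 2023.

M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner. Regret minimization with performative feedback. *ICML*, 2022.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Ann. Statist.*, 1979.

L. Lovász. On decomposition of graphs. *Studia Sci. Math. Hungar.*, 1966.

C. Mendler-Dünner, J. C. Perdomo, T. Zrnic, and M. Hardt. Stochastic optimization for performative prediction. *NeurIPS*, 2020.

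J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

S. Smale. On the differential equations of species in competition. *J. Math. Biol.*, 1976.

D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.

L. G. Valiant. A scheme for fast parallel communication. *SIAM J. Comput.*, 1982.

## APPENDIX

Both learners use the following estimate. To *measure $p$ to accuracy $\alpha$*, publish it for
$$\big\lceil 2\sigma^2\alpha^{-2}\ln(2dT^2)\big\rceil$$
rounds and take the mean outcome $\bar y$. Given the past, the Gaussian tail bound shows that $|\bar y-m(p)|_\infty>\alpha$ has probability at most $T^{-2}$.

There are at most $T$ measurements. So the *good event*, that every completed measurement is accurate, has probability at least $1-1/T$. Since $|r|^2\le d$, its complement adds at most $d$ to the regret. Every procedure is interrupted after round $T$.

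## A RESPONSIVENESS COMES IN STEPS: PROOFS

*Proof of Lemma 3.2.* **(i)** Let $W$ be $(A+A^\top)/2$ with its diagonal set to zero. It is symmetric and nonnegative, and $\|W\|\le L$ by entrywise domination. Joining the Perron vectors of its irreducible blocks gives a strictly positive $u$ with $Wu\le Lu$.

Colour the coordinates with $q$ colours so as to minimise the sum of $W_{ij}u_iu_j$ over pairs of equal colour. Recolouring one coordinate cannot lower this sum. Hence, for each colour class $S$ and each $i\in S$,
$$\sum_{j\in S}W_{ij}u_j\le\frac{(Wu)_i}q\le\frac Lq\,u_i .$$
For $v$ supported on $S$, the inequality $2|v_iv_j|\le v_i^2u_j/u_i+v_j^2u_i/u_j$ now gives $|\langle v,Wv\rangle|\le(L/q)|v|^2$. The diagonal of $A$ contributes a nonnegative amount to $\langle v,Av\rangle$. Take the largest class.

**(ii)** Split the coordinates into $\lceil d/q\rceil$ nonempty groups of size at most $q$. Let $J_0$ have entry $1$ when two coordinates share a group, and $0$ otherwise. The eigenvalues of $J_0-I$ lie in $[-1,q-1]$.

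Put $J=J_0+\epsilon_0\mathbf 1\mathbf 1^\top$, with $0<\epsilon_0<(L-q+1)/d$. Then $J$ is positive semidefinite, $J-I$ has positive entries, and $\|J-I\|<L$. Its kernel consists of the vectors that sum to zero on every group. □

*Proof of Theorem 3.1.* Put $q=\lceil L\rceil$, so that $q-1<L<q$. Apply Lemma 3.2(i) to $A=-Dm(p)$. Every world in $\mathcal N_L$ then has at most $k$ flat directions with margin $1-L/q$, and Theorem 4.1 gives the upper bounds. If $k\ge2$, then $q\ge2$. Theorem 5.1, with the matrix of Lemma 3.2(ii), gives the lower bound. □

## B ONLY THE FLAT DIRECTIONS MUST BE SEARCHED: PROOFS

### B.1 The learner

The learner keeps a compact convex set $\mathcal V\subseteq\mathcal H$, initially $\mathcal H$. A *candidate* is a point $p$ with $f(p)=p$ for some $f\in\mathcal V$. The *width* at $p$ is
$$\operatorname{wd}(p)=\max_{f,g\in\mathcal V}|f(p)-g(p)|_\infty\le1 .$$
Let $\delta\in(0,1)$ be the constant fixed in Lemma B.2.

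To *test* a candidate $p$ of positive width, choose the *level* $w\in\{1,\frac12,\frac14,\dots\}$ with $w/2<\operatorname{wd}(p)\le w$. Measure $p$ to accuracy $\delta w$, and delete every $f$ with $|f(p)-\bar y|_\infty>\delta w$ from $\mathcal V$. If a candidate to be tested has width zero, publish it until the end. If $\mathcal V$ becomes empty, publish anything.

On the good event, $m\in\mathcal V$ throughout. A tested candidate therefore satisfies
$$|r(p)|_\infty\le\operatorname{wd}(p)\le w. \tag{B.1}$$
So a test at level $w$ costs at most $dw^2$ per round and $C\log T$ in total. A candidate of width zero costs nothing.

Let $\Pi$ be the projection onto $\mathcal P$. For $f\in\mathcal H$, define $r_f(x)=x-f(\Pi x)$ on $\mathbb R^d$. Its zeros are exactly the fixed points of $f$.

Suppose the boundary of a box contains no candidate. Linear homotopies within $\mathcal V$ then show that the Brouwer degree of $r_f$ on the box is the same for all $f\in\mathcal V$. Call this the degree of the box. It does not change as $\mathcal V$ shrinks. The box $[-1,2]^d$ has degree $1$, as one sees by taking $f$ constant.

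**Algorithm B.1.** Start with the box $[-1,2]^d$. While its diameter exceeds $1/T$:

1. Choose a longest side. Cut the box perpendicular to that side, at a uniformly random point of its middle third.
2. While the cut contains a candidate, test the lexicographically first one.
3. Keep a half of nonzero degree.

Then publish the projection of the centre of the box until the end.

Step 3 is possible because degree is additive. Let $s_i$ be the longest side after $i$ cuts. Each cut reduces a longest side to at most two thirds of its length, so
$$s_i\le3\,(2/3)^{\lfloor i/d\rfloor}. \tag{B.2}$$
There are thus $O(\log T)$ cuts. On the good event the last box contains an honest forecast. Since $r$ is Lipschitz, the final phase costs $O(1)$.

### B.2 Counting the tests

For a level $w$, let $h$ be the largest number $2^{-j}$ with $h^\beta\le\delta w$. Then $h\ge c\,w^{1/\beta}\ge c\,w$. The *cells* of level $w$ are the closed dyadic cubes of side $h$ in $\mathcal P$.

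**Lemma B.2 (Few tests per cell).** *If $\delta=\delta(d,\beta,B)$ is small enough, each cell of level $w$ receives at most $C\log(2/w)$ tests of level $w$.*

*Proof.* Let $p_0$ be the centre of the cell. Let $\phi(p)\in\mathbb R^D$ list the monomials in $p-p_0$ of degree at most $\ell$. Its entries are bounded by $1$ on the cell.

For $f,g\in\mathcal H$ and a coordinate $i$, Taylor's theorem gives a vector $\theta$ with
$$|\theta|\le C_1,\qquad |f_i(p)-g_i(p)-\langle\theta,\phi(p)\rangle|\le C_1\delta w\quad\text{on the cell}.$$
Here $C_1$ depends only on $(d,\beta,B)$.

Maintain a basis $b_1,\dots,b_D$ of $\mathbb R^D$, initially $\delta w$ times the standard basis. Each basis vector will be either an initial one or $\phi(p')$, for a point $p'$ of the cell already tested at level $w$. Members of $\mathcal V$ differ by at most $2\delta w$ at such a point. Hence, whenever $f,g\in\mathcal V$,
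$$|\langle\theta,b_a\rangle|\le(C_1+2)\delta w\qquad\text{for all }a .$$

Suppose $p$ is about to be tested at level $w$, and write $\phi(p)=\sum_a\alpha_ab_a$. If all $|\alpha_a|\le2$, then
$$\operatorname{wd}(p)\le\big(2D(C_1+2)+C_1\big)\delta w .$$
Choose $\delta$ so that the right side is at most $w/2$. This contradicts the choice of level, so some $|\alpha_a|>2$.

Replace that $b_a$ by $\phi(p)$. The absolute determinant of the basis more than doubles. It starts at $(\delta w)^D$ and never exceeds $D^{D/2}$, which bounds the number of tests. □

**Lemma B.3 (Few nearly honest cells).** *Suppose $m\in\mathcal H$ has at most $k$ flat directions with margin $\gamma$. Put $Z_w=\{p\in\mathcal P:|r(p)|_\infty\le w\}$. If a box $X$ has longest side $s\ge h$, then $Z_w\cap X$ meets at most $C(s/h)^k$ cells of level $w$.*

*Proof.* Since $\beta>1$, the Jacobians of worlds in $\mathcal H$ share a modulus of continuity. Split $X\cap\mathcal P$ into at most $C$ boxes, on each of which $\|Dr(p)-Dr(p_0)\|\le\gamma/2$ for some point $p_0$.

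Fix one of these boxes. Let $\pi$ project onto the span of the right singular vectors for the $k$ smallest singular values of $Dr(p_0)$. The other singular values are at least $\gamma$, by the min–max principle. For $p,p'\in Z_w$ in this box, put $v=p-p'$. Then
$$2\sqrt d\,w\ \ge\ |r(p)-r(p')|\ \ge\ \gamma|v-\pi v|-\tfrac\gamma2|v|\ \ge\ \tfrac\gamma2|v|-\gamma|\pi v| .$$
Cover the image of the box under $\pi$ by $C(s/h)^k$ sets of diameter $h$. Since $w\le Ch$, the points of $Z_w$ in the box that project into one such set have diameter at most $Ch$. They meet at most $C$ cells. □

*Proof of Theorem 4.1.* We may assume $k\ge1$. Fix a level $w$, and call a cell *visited* if it contains a point of $Z_w$ lying on a cut. By (B.1), on the good event every test of level $w$ takes place in a visited cell.

**Visited cells.** Condition on the box after $i$ cuts, and suppose $s_i\ge h$. The next cut hits a given cell with probability at most $3h/s_i$. By Lemma B.3 it visits at most $C(s_i/h)^{k-1}$ cells in expectation. All cuts with $s_i<h$ lie in one box, which meets at most $2^d$ cells.

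By (B.2), the expected number of visited cells is therefore at most $Cw^{-(k-1)/\beta}$ if $k\ge2$, and at most $C\log T$ if $k=1$.

**Summation.** Put $\varepsilon=T^{-\beta/(k-1+2\beta)}\ge T^{-1/2}$. Tests at levels below $\varepsilon$ cost at most $dT\varepsilon^2$ altogether. At a level $w\ge\varepsilon$, each visited cell costs at most $C\log^2T$, by Lemma B.2. For $k\ge2$ the sum over these levels is geometric, so
$$\mathrm{Regret}_T\le C+dT\varepsilon^2+C\varepsilon^{-(k-1)/\beta}\log^2T\le C\,T^{e(k)}\log^2T .$$
For $k=1$ we have $T\varepsilon^2=1$, and there are $O(\log T)$ such levels, each costing $O(\log^3T)$. The number $\varepsilon$ appears only in the analysis, so the learner needs neither $k$ nor $\gamma$. □

## C THE FLAT DIRECTIONS CAN HIDE THE HONEST FORECAST: PROOFS

### C.1 A network with one loose end

Put $\nu=k-1\ge1$. For an integer $n\ge2$, let $U=\{0,\dots,n-1\}^\nu$, $N=n^\nu$ and $H=4\nu n$. The *terminal* $a\in U$ sits at $(a,0)\in\mathbb Z^k$.

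A *route* consists of a start $a\in U$, an end $a'\in U$ and a label $(b,z)\in U\times\{0,\dots,H-1\}$. The start and end may coincide. The route describes the following lattice walk:

1. Climb from $(a,0)$ to $(a,z)$.
2. Change coordinates $1,\dots,\nu$ in turn to reach $(b,z)$.
3. Change them in turn again to reach $(a',z)$.
4. Descend to $(a',0)$.

There are $2\nu$ horizontal legs, some possibly of length zero. For $j\le\nu$, legs $j$ and $\nu+j$ are assigned the respective lines
$$(b_1,\dots,b_{j-1},*,a_{j+1},\dots,a_\nu,z),\qquad(a'_1,\dots,a'_{j-1},*,b_{j+1},\dots,b_\nu,z).$$
Two routes *clash* if legs with the same number are assigned the same line. A *wiring* is a set of pairwise non-clashing routes with distinct starts and distinct ends.

The routes of a wiring traverse each lattice edge at most twice in total. Indeed, a horizontal edge in direction $j$ can be used by one leg $j$ and one leg $\nu+j$. A vertical edge can be used by one climb and one descent. The *flow* on an oriented edge is the signed number of traversals, and lies in $\{-2,\dots,2\}$.

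A wiring $\omega$ is *complete* if its ends are exactly $U\setminus\{0\}$. One terminal then starts no route. Call it the *sink* $a(\omega)$. The net outflow at $v\in\mathbb Z^k$ is
$$\mathbf 1\{v=0\}-\mathbf 1\{v=(a(\omega),0)\}. \tag{C.1}$$

**Lemma C.1 (One missing route hides the sink).** *Complete wirings exist. Choose one, $\omega$, uniformly, and delete a uniformly chosen route to obtain $\omega^-$. Given $\omega^-$, no terminal is the sink of $\omega$ with probability above $2/3$.*

*Proof.* **Half the labels are always free.** Fix any wiring, a start $a$ and an end $a'$, and draw the label uniformly.

A route of the wiring can clash on leg $j$ only if its start agrees with $a$ after coordinate $j$. There are at most $n^j$ such routes, and each clashes with probability $n^{-(j-1)}/H$.

A route can clash on leg $\nu+j$ only if its end agrees with $a'$ before coordinate $j$. There are at most $n^{\nu-j+1}$ such routes, and each clashes with probability $n^{-(\nu-j)}/H$.

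The probability of any clash is thus at most $2\nu n/H=1/2$. In particular, a complete wiring can be built one route at a time.

**The conditional law.** Every complete wiring has $N-1$ routes. So, given $\omega^-$, the deleted route is uniform among the routes that complete $\omega^-$. Its end is determined, and its start is one of the two unused starts. The other unused start is the sink. Each of the two choices admits between $NH/2$ and $NH$ labels. □

### C.2 From a network to a vector field

We use two standard facts about degree for $k\ge2$ (Milnor, 1965). Maps $S^{k-1}\to\mathbb R^k\setminus\{0\}$ of every integer degree exist. By Hopf's theorem, such a map of degree zero extends continuously to the ball without zeros.

**Lemma C.2.** *Each wiring $\omega$ can be assigned a smooth field $G_\omega:\mathbb R^k\to\mathbb R^k$ with the following properties. The constants do not depend on $n$ or $\omega$.*

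*(a) $G_\omega$ and its derivatives of each fixed order are uniformly bounded.*

*(b) If $\omega$ is complete, $|G_\omega|\ge c$ outside the open unit cube centred at $(a(\omega),0)$.*

*(c) $G_\omega(\xi)$ depends on $\omega$ only through the flow on edges with an endpoint within sup-distance $1$ of $\xi$.*

*(d) $\langle G_\omega(\xi),\xi\rangle\ge|\xi|_\infty$ whenever $|\xi|_\infty\ge H+1$.*

*Proof.* **Reference field.** Let $g_i(\xi)=\max(-1,\min(1,2\xi_i))$. Tile $\mathbb R^k$ by the closed unit cubes $X_v$ centred at lattice points $v$. The field $g$ vanishes only at the origin, and its degree on $\partial X_v$ is $\mathbf 1\{v=0\}$. Up to translation it has finitely many restrictions to cubes and to facets.

**Facets.** For each such restriction to a facet between $X_v$ and $X_{v+e_i}$, and each $j\in\{-2,\dots,2\}$, fix a continuous map from the facet to $\mathbb R^k\setminus\{0\}$ with two properties. It agrees with $g$ on the boundary of the facet, and substituting it for $g$ lowers the degree on $\partial X_v$ by $j$. For $j=0$, keep $g$. Otherwise, deform $g$ to be constant on a small ball inside the facet, and insert there a based sphere map of the required degree.

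The substitution raises the degree on $\partial X_{v+e_i}$ by $j$, because the facet has the opposite orientation in that boundary. Changes on different facets add.

On every facet, use the map whose index $j$ is the flow from $v$ to $v+e_i$. The degree on $\partial X_v$ becomes $\mathbf 1\{v=0\}$ minus the net outflow at $v$. For a complete wiring, (C.1) shows that it is zero except at the sink.

**Cubes.** Up to translation, only finitely many boundary maps arise, and the list does not depend on $n$. Fix a continuous extension of each, without zeros when its degree is zero. Use $g$ on cubes whose incident flows all vanish.

This defines a continuous field on $\mathbb R^k$. By finiteness, it has a uniform bound, a uniform modulus of continuity, and a uniform positive lower bound in norm on cubes of degree zero.

**Smoothing.** Convolve with a smooth, even product probability density supported in $[-\tau,\tau]^k$, for a small constant $\tau<1/2$. This gives (a) and (c). The modulus of continuity gives (b).

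If $|\xi|_\infty\ge H+1$, the convolution sees only $g$. The $i$th coordinate of the result is then an odd nondecreasing function of $\xi_i$, equal to $\operatorname{sign}\xi_i$ when $|\xi_i|\ge1$. This gives (d). □

### C.3 From a vector field to a rational world

Let the columns of $E\in\mathbb R^{d\times k}$ be an orthonormal basis of $\ker J$. Put
$$h=\frac1{4\sqrt k\,(H+1)},\qquad\varepsilon=h^\beta,\qquad\Psi_\omega(x)=Jx+\varepsilon E\,G_\omega(E^\top x/h).$$
Fix a smooth odd $\chi:\mathbb R\to[-1,1]$ with $0\le\chi'\le1$ and $\chi(t)=t$ for $|t|\le1/2$. We apply it coordinatewise.

For a small constant $\kappa\in(0,1/4]$, define $x=x(p)$ by $p=(1-\kappa)\mathbf 1+\kappa x$. Set
$$M(p)=(1-\kappa)\mathbf 1+\kappa\,\chi\big(x-\Psi_\omega(x)\big),\qquad\lambda_i(p)=\frac1{M_i(p)}-1,\qquad m_{\omega,i}(p)=1-\lambda_i(p)\,p_i .$$
For a terminal $a$, let $\mathcal R_a$ be the set of $p\in\mathcal P$ for which $E^\top x/h$ lies in the open unit cube centred at $(a,0)$. These sets are disjoint.

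**Lemma C.3.** *There are $\kappa$, $n_0$ and $B_0$, depending only on $(J,\beta,L)$, such that the following hold for $n\ge n_0$ and $B\ge B_0$.*

*(i) $m_\omega\in\mathcal H$ and $\|Dm_\omega\|\le L$. If $J-I$ has positive entries, then $\lambda$ is nonnegative and nondecreasing.*

*(ii) If $\omega$ is complete, then $|p-m_\omega(p)|\ge c\,\varepsilon$ for all $p\in\mathcal P\setminus\mathcal R_{a(\omega)}$.*

*Proof.* **(i)** We have $M_i\in[1-2\kappa,1]$. So $\lambda_i\in[0,1]$, and $m_\omega$ maps $\mathcal P$ into itself.

By Lemma C.2(a), the derivatives of order $j$ of $\varepsilon G_\omega(\cdot/h)$ are $O(h^{\beta-j})$. Over a distance $t$, those of order $\ell$ vary by at most
$$Ch^{\beta-\ell}\min(1,t/h)\le Ct^{\beta-\ell}.$$
The world $m_\omega$ is a fixed smooth function of $p$ and this perturbation. Its Hölder norm is therefore bounded by some $B_0$ independent of $n$ and $\omega$.

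The Jacobians are
$$DM=\operatorname{diag}(\chi')\,\big(I-J+O(h^{\beta-1})\big),\qquad Dm_\omega=-\operatorname{diag}(\lambda_i)+\operatorname{diag}(p_i/M_i^2)\,DM .$$
Hence
$$\|Dm_\omega\|\le\frac{2\kappa}{1-2\kappa}+\frac{\|I-J\|+O(h^{\beta-1})}{(1-2\kappa)^2},$$
which is at most $L$ for small $\kappa$ and large $n$. If $J-I$ has positive entries, then $DM$ has nonpositive entries for large $n$. So $M$ is nonincreasing and $\lambda$ is nondecreasing.

**(ii)** Put $u=x-\Psi_\omega(x)$, $\zeta=\chi(u)$ and $\rho=x-\zeta$. The $i$th residual is $(p_i-M_i)/M_i=\kappa\rho_i/M_i$. It suffices to show that $|\rho|\ge c\,\varepsilon$.

*Case $|u|_\infty\le1/2$.* Here $\rho=\Psi_\omega(x)$. Since $E^\top J=0$, Lemma C.2(b) gives
$$|\rho|\ge|E^\top\rho|=\varepsilon|G_\omega(E^\top x/h)|\ge c\,\varepsilon .$$

*Case $|u|_\infty>1/2$.* Now $1/2\le|\zeta|\le\sqrt d$. We have $\rho=\Psi_\omega(x)+u-\zeta$, and $(u_i-\zeta_i)\zeta_i\ge0$ for each $i$. As $\Psi_\omega$ is uniformly Lipschitz,
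$$\sqrt d\,|\rho|\ \ge\ \langle\rho,\zeta\rangle\ \ge\ \langle\Psi_\omega(x),\zeta\rangle\ \ge\ \langle\Psi_\omega(\zeta),\zeta\rangle-C|\rho| .$$
It remains to show that $\langle\Psi_\omega(\zeta),\zeta\rangle\ge c\,\varepsilon$.

If $|E^\top\zeta|\ge1/4$, then $|E^\top\zeta/h|_\infty\ge H+1$. Lemma C.2(d) and $J\succeq0$ give the lower bound $\varepsilon/(4\sqrt k)$.

Otherwise, the component of $\zeta$ orthogonal to $\ker J$ has norm at least $1/4$. Then $\langle J\zeta,\zeta\rangle\ge c$, while the perturbation contributes $O(\varepsilon)$. This suffices for large $n$. □

### C.4 The information bound

*Proof of Theorem 5.1.* Use the worlds $m_\omega$ with $\omega$ complete. Lemma C.3(i) gives their stated properties. When $J-I$ has positive entries, $\lambda(p)$ is the best response under the cost $|\cdot-\lambda(p)|^2$, so the world has the form (2.2) with $\mu=\mathbf 1$.

Fix a learner, and draw $(\omega,\omega^-)$ as in Lemma C.1. Let $\mathbb P_\omega$ and $\mathbb P_{\omega^-}$ be the laws of the transcript in the two worlds.

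**The deleted route goes unnoticed.** The two worlds differ by at most $C\varepsilon$ everywhere. By Lemma C.2(c), they agree at $p$ unless the deleted route uses one of at most $2k\,3^k$ edges determined by $p$. Each edge lies on at most two routes. So, for fixed $\omega$ and $p$, the average of $|m_\omega(p)-m_{\omega^-}(p)|^2$ over the deleted route is at most $C\varepsilon^2/(N-1)$.

The chain rule for Gaussian observations gives
$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^-})=\frac1{2\sigma^2}\sum_{t\le T}\mathbb E_\omega|m_\omega(p_t)-m_{\omega^-}(p_t)|^2 .$$
Under $\mathbb P_\omega$, the law of $p_t$ does not depend on which route is deleted. Therefore
$$\mathbb E\,\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^-})\le\frac{CT\varepsilon^2}{N-1}\le CT\,n^{-(k-1+2\beta)} .$$
Take $n=\lceil C_2T^{1/(k-1+2\beta)}\rceil$, with $C_2$ so large that $n\ge\max(2,n_0)$ and the right side is at most $1/72$. By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $1/12$.

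**The sink is missed.** Let $\mathcal A_a$ be the event that more than $T/2$ forecasts lie in $\mathcal R_a$. These events are disjoint. Conditioning on $\omega^-$ and using Lemma C.1,
$$\mathbb E\,\mathbb P_{\omega^-}(\mathcal A_{a(\omega)})\le\tfrac23,\qquad\text{and hence}\qquad\mathbb E\,\mathbb P_\omega(\mathcal A_{a(\omega)})\le\tfrac34 .$$
So, with probability at least $1/4$, at least half the forecasts fall outside $\mathcal R_{a(\omega)}$. By Lemma C.3(ii), the average regret is at least
$$c\,T\varepsilon^2\ \ge\ c'\,T\,n^{-2\beta}\ \ge\ c''\,T^{e(k)} .\qquad\square$$

## D WHEN FORECASTS FULFIL THEMSELVES: PROOFS

### D.1 Stand-ins

Put
$$K=\big\lceil\sqrt{\ln T/\ln Q}\,\big\rceil,\qquad R=\max\{4,\lceil T^{1/(2K)}\rceil\},\qquad n=R^K,\qquad t_j=R^{K-j}.$$
Since $R\le4T^{1/(2K)}$ and $K\le1+\log_2T$, we have $\sqrt T\le n\le4T^3$.

On $\Lambda=\{0,\dots,n\}^d$, the map $f(x)=\lfloor n\,m(x/n)\rfloor$ is nondecreasing. Write $g(x)=f(x)-x$. Then
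$$|r(x/n)|_\infty\le(|g(x)|_\infty+1)/n. \tag{D.1}$$
For $a\le b$, let $[x]_a^b$ be the coordinatewise projection of $x$ onto the box $[a,b]$. It is nondecreasing in $x$, $a$ and $b$. A scalar stands for the corresponding constant vector.

We build procedures of levels $j=0,\dots,K$. Given $x\in\Lambda$, level $j$ returns a *stand-in* $\pi_j(x)\in\Lambda$. All answers are stored and reused. The stand-in defines a value, unknown to the learner,
$$f_j(x)=x+\big[g(\pi_j(x))\big]_{-t_j}^{t_j}. \tag{D.2}$$
On the good event we maintain two invariants over the inputs received so far:

- **(I)** $f_j$ is nondecreasing and takes values in $\Lambda$.
- **(II)** $|g(\pi_j(x))|_\infty\le3t_j$.

Level $0$ returns $\pi_0(x)=x$. Since $t_0=n$, we have $f_0=f$, and both invariants hold.

**Lemma D.1 (Ordered estimates).** *Suppose level $j<K$ satisfies (I) and (II). The learner can answer successive queries $x$ with values $\hat f_j(x)\in\Lambda$ that are nondecreasing on the queried points. Each new query uses one call to level $j$ and one measurement. On the good event, $|\hat f_j(x)-f_j(x)|_\infty\le t_{j+1}$, and the measurement costs at most*
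$$16d\,\big(1+2\sigma^2R^2\ln(2dT^2)\big). \tag{D.3}$$

*Proof.* Put $t=t_{j+1}$, and measure $\pi_j(x)/n$ to accuracy $t/n$. By (II) and (D.1), each round costs at most $16d\,t_j^2/n^2$. This gives (D.3).

Since $t$ is an integer, $\lfloor n\bar y\rfloor$ is within $t$ of $f(\pi_j(x))$ in each coordinate. Substituting it in (D.2) gives an integer vector $v$ with $|v-f_j(x)|_\infty\le t$.

Let $a$ be the coordinatewise maximum of the earlier answers at points below $x$, or $0$ if there are none. Let $b$ be the minimum of the earlier answers at points above $x$, or $n$ if there are none. The earlier answers are ordered, so $a\le b$. Answer $\hat f_j(x)=[v]_a^b$, which preserves the order. By (I) and the accuracy of the earlier answers, $a\le f_j(x)+t$ and $b\ge f_j(x)-t$. The projection therefore preserves the accuracy. □

**Lemma D.2 (The next level).** *Suppose level $j<K$ satisfies (I) and (II). Then there is a procedure of level $j+1$ that satisfies them and makes at most $Q$ queries to $\hat f_j$ per input.*

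*Proof.* Put $t=t_{j+1}$, and define
$$\Gamma_x(z)=[x]_{\hat f_j(z)-2t}^{\hat f_j(z)+2t}.$$
Each coordinate lies between those of $x$ and $\hat f_j(z)$, so $\Gamma_x(z)\in\Lambda$. The expression is nondecreasing in $x$ and $z$ wherever it has been evaluated.

**An ordered choice of fixed points.** For each input $x$ we find a fixed point $z(x)$ of $\Gamma_x$, in such a way that $z(\cdot)$ is nondecreasing.

Let $a$ be the maximum of $z(x')$ over earlier inputs $x'\le x$. Let $b$ be the minimum of $z(x')$ over earlier inputs $x'\ge x$. The defaults are again $0$ and $n$, and $a\le b$. For $z\in[a,b]$ and an earlier $x'\le x$,
$$\Gamma_x(z)\ge\Gamma_{x'}(z(x'))=z(x').$$
So $\Gamma_x(z)\ge a$, and likewise $\Gamma_x(z)\le b$.

Run the fixed-point algorithm on $z\mapsto\Gamma_x([z]_a^b)$. At every stage its answers are nondecreasing on the queried points. They extend to a nondecreasing self-map of $\Lambda$, by taking at each point the maximum of the answers below it, or $0$ if there are none. The algorithm is deterministic, so it must query a fixed point within $Q$ steps. That point lies in $[a,b]$ and is fixed by $\Gamma_x$. Call it $z=z(x)$, and return
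$$\pi_{j+1}(x)=\pi_j(z).$$

**Invariant (II).** From $z=\Gamma_x(z)$ we get $|\hat f_j(z)-z|_\infty\le2t$. Hence $|f_j(z)-z|_\infty\le3t<t_j$. The projection in (D.2) is thus inactive at $z$, and
$$g(\pi_{j+1}(x))=f_j(z)-z .$$
This proves (II).

**Invariant (I).** We claim that
$$f_{j+1}(x)=x+[f_j(z)-z]_{-t}^{t}=[f_j(z)]_{x-t}^{x+t}. \tag{D.4}$$
The first equality follows from (D.2) and the previous display. For the second, fix a coordinate $i$.

- If $z_i=x_i$, the two sides agree.
- If $z_i>x_i$, the fixed-point equation gives $z_i=\hat f_j(z)_i-2t$. Then $f_j(z)_i\ge z_i+t$, and both sides equal $x_i+t$.
- If $z_i<x_i$, both sides equal $x_i-t$ by symmetry.

The last expression in (D.4) is nondecreasing in $x$, because $f_j$ and $z(\cdot)$ are. Each of its coordinates lies between those of $x$ and $f_j(z)$. This proves (I). □

### D.2 The total cost

*Proof of Theorem 6.1.* Call level $K$ once, on the input $0$, and publish $\pi_K(0)/n$ until the end. Since $t_K=1$, invariant (II) and (D.1) bound the cost of this last phase by $16dT/n^2\le16d$ on the good event.

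The call makes at most $Q+Q^2+\dots+Q^K\le2Q^K$ measurements, each costing at most (D.3). By the choice of $K$ and $R$,
$$R^2\le16\,T^{1/K}\le16\,e^{\sqrt{\ln T\ln Q}},\qquad Q^K\le Q\,e^{\sqrt{\ln T\ln Q}} .$$
Multiplying these bounds, and adding $d$ for the complement of the good event, proves the first claim.

Nested binary search is deterministic and finds a fixed point with $O(\log^dn)$ queries for fixed $d$ (Dang et al., 2011; Etessami et al., 2020). So we may take $\ln Q=O(\log\log T)$, which proves the second claim. □
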